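# Optimal Degrees in the S-Lemma for Complex Univariate Polynomials

Claude

*Autonomous unpublished manuscript*

He, Wong and Zhang certify that a real univariate polynomial $f$ is nonnegative wherever $g$ is by an identity $h_1f=h_2g+h_3$, with nonnegative $h_i$ whose degrees grow like $\deg f\cdot\deg g$. They ask for a complex version. We give one for Hermitian polynomials in one complex variable, in which $f$ has at most one positive square, $g$ has at most one negative square and is positive somewhere, and the $h_i$ are Hermitian sums of squares. If $f$ and $g$ have degrees $m,n\ge1$ in $z$, then the degrees $m(n-1)$, $n(m-1)$ and $mn$ suffice. Restriction to the real line recovers the bounds of He, Wong and Zhang. Our main result is that these degrees are exactly optimal in the complex setting: for every $m$ and $n$, none of the three can be lowered, even if the other two are unrestricted. Examples show that the lemma fails if one more such square, or a second constraint, is allowed.

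*Key words:* S-lemma, Hermitian sums of squares, degree lower bounds, contact of plane curves

## 1. Introduction

An S-lemma with polynomial multipliers asserts that two statements about $f$ and $g$ are equivalent.

**Statement 1** *$f\ge0$ at every point where $g>0$.*

**Statement 2** *There are sums of squares $h_1\neq0$, $h_2$, $h_3$ with*
$$h_1f=h_2g+h_3. \tag{1}$$

For quadratic functions, Yakubovich's theorem provides constant $h_1$ and $h_2$; see the survey [13]. In one real variable, He, Wong and Zhang treated all degrees.

**THEOREM 1** ([9, Theorems 5 and 6]). *Let $f,g\in\mathbf R[x]$ be nonconstant, with $g$ squarefree and positive somewhere. Put $m=\lceil\deg f/2\rceil$ and $n=\lceil\deg g/2\rceil$. Then Statements 1 and 2 are equivalent on $\mathbf R$, and one can take $\deg h_1\le2m(n-1)$ and $\deg h_2\le2n(m-1)$.*

They also ask whether complex univariate polynomials have an S-lemma, and point out that a notion of nonnegativity must first be chosen. We take $f$ and $g$ to be real-valued polynomials in $z$ and $\bar z$, and we read "sum of squares" as $\sum_j|r_j(z)|^2$ with $r_j\in\mathbf C[z]$. With this choice, (1) is a linear matrix inequality once degrees are fixed. Our data have the form
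$$f=|u|^2-\sum_j|u_j|^2,\qquad g=\sum_j|v_j|^2-|v|^2, \tag{2}$$
where $u,u_j\in\mathbf C[z]$ have degree at most $m$, the polynomials $v,v_j$ have degree at most $n$, and $g$ is positive somewhere. Statement 1 then bounds the gain of the rational vector $(u_j/u)$ on a region of the plane.

We prove that Statements 1 and 2 are equivalent for such data, with degrees in $z$
$$\deg h_1\le m(n-1),\qquad \deg h_2\le n(m-1),\qquad \deg h_3\le mn \tag{3}$$
(Theorem 2). Degrees double on the real line, and Theorem 1 follows with the same bounds (Corollary 1).

The main result, Theorem 3, is that **for all $m,n\ge1$ a single pair of the form (2) requires all three degrees in (3)**. In this pair, $f=0$ and $g=0$ are nested ovals that touch at $mn$ points, the most that Bézout's theorem allows. Section 6 shows that the equivalence fails if $f$ has a second positive square, if $g$ has a second negative square, or if there are two constraints.

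The lower bound is specific to the complex setting. On the real line, a certificate is a zero of the quadratic form $\langle f,f,-g,-g,-1,-1\rangle$ over $\mathbf R(x)$, and Prestel's theorem on small zeros [14] yields degrees linear in $m+n$. The product in Theorem 1 is therefore avoidable over $\mathbf R$, whereas it is the exact answer for the complex theorem that contains Theorem 1.

Some cases of the equivalence are known. For $n=1$ it is a form of the Kalman–Yakubovich–Popov lemma (cf. [10]). If each sum in (2) has one term, Statement 1 says that the curve $(v/v_1,u/u_1)$ avoids the open bidisk. A certificate can then be read off from the contractive determinantal representation of Grinshpan, Kaliuzhnyi-Verbovetskyi, Vinnikov and Woerdeman [8], which builds on work of Kummert. General Hermitian certificates go back to Quillen [15] and Catlin and D'Angelo [3]; see [4, 5]. Degree bounds for them, such as [7], depend on a positivity margin, whereas (3) does not. Orevkov and Pakovich [12] showed that two rational lemniscates can have exactly $2mn$ common points. The curves in their construction cross, while Statement 1 only permits contact without crossing. A different extension of the S-lemma, to bivariate quartics, was studied by Jukic [11].

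## 2. Definition of Hermitian polynomials and admissible pairs

Let $\mathcal H_d$ be the real vector space of polynomials
$$h(z,w)=\sum_{i,j=0}^dh_{ij}z^i\bar w^j$$
with a Hermitian matrix $(h_{ij})$, and put $\mathcal H_{-1}=\{0\}$. The function $h(z):=h(z,z)$ determines $h$. The *degree* of $h$ is its degree in $z$. Its numbers of *positive* and *negative squares* are the numbers of positive and negative eigenvalues of $(h_{ij})$.

Let $\Sigma_d\subset\mathcal H_d$ be the positive semidefinite cone, which consists of the sums $\sum|r_j|^2$ with $\deg r_j\le d$. Put $\Sigma=\bigcup_d\Sigma_d$, and write $k\preceq h$ if $h-k\in\Sigma$. The cone $\Sigma$ is closed under products. A Hermitian polynomial lies in $\Sigma$ as soon as it is a positive semidefinite kernel on a nonempty open set. We shall often use that
$$h\in\Sigma_d,\ h(a)=0\quad\Longrightarrow\quad h=|z-a|^2h'\ \text{ with } h'\in\Sigma_{d-1}. \tag{4}$$
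In particular, a nonzero $h\in\Sigma$ has at most $\deg h$ zeros in $\mathbf C$.

For $h\in\mathcal H_d$ put $h(\infty)=h_{dd}$, so that $h$ has a sign at each point of the Riemann sphere $\widehat{\mathbf C}$. After denominators are cleared, a Möbius substitution acts on each $\mathcal H_d$ by a congruence, compatibly with products.

**Definition 1.** Let $m,n\ge1$. A pair $(f,g)\in\mathcal H_m\times\mathcal H_n$ is *admissible* if $f$ has at most one positive square, $g$ has at most one negative square, and $g$ is positive somewhere in $\mathbf C$.

The substitution $p=f$, $q=-g$ makes the problem symmetric and turns Statement 1 into $\max(p,q)\ge0$. We first work with a strict version.

**Definition 2.** A pair $(p,q)\in\mathcal H_m\times\mathcal H_n$ is a *covering pair* if each member has at most one positive square and takes a negative value, and $\max(p,q)>0$ on $\widehat{\mathbf C}$.

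Throughout, $N=mn$ and $\nu=N-m-n\ge-1$.

## 3. Technical preparations

The first lemma adapts the Schur complement approach to outer factorization (cf. [6]). Fix $q\in\mathcal H_n$ with one positive square, and suppose that $q$ is positive somewhere. For $d\ge-1$, call $h\in\Sigma_{d+n}$ *$d$-reduced* if the only $k\in\Sigma_d$ with $qk\preceq h$ is $k=0$.

**LEMMA 1 (Reduction).**

(a) *For each $h\in\Sigma_{d+n}$ there is $k\in\Sigma_d$ such that $h-qk$ is $d$-reduced.*

(b) *If $h$ is $d$-reduced, $a\in\mathbf C$ and $q(a)>0$, then $|z-a|^2h$ is $(d+1)$-reduced.*

(c) *If $h$ is $d$-reduced, $k\in\mathcal H_d$ and $qk\preceq h$, then $k\preceq0$.*

*Proof.* (a) The set $\{k\in\Sigma_d:qk\preceq h\}$ contains $0$. It is compact, because its members satisfy $0\le k\le h/q$ on a disk where $q>0$. Take a member of maximal trace.

(b) Let $k\in\Sigma_{d+1}$ and $qk\preceq|z-a|^2h$. Evaluation at $a$ gives $k(a)=0$. By (4), $k=|z-a|^2k'$ with $k'\in\Sigma_d$ and $qk'\preceq h$. Hence $k'=0$.

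(c) Write $q=|v|^2-c$ with $c\in\Sigma_n$ and $v\ne0$. For $H\in\Sigma_{d+n}$, the set $\{k'\in\mathcal H_d:|v|^2k'\preceq H\}$ has a greatest element $S(H)\succeq0$. Indeed, $S(H)$ is the generalized Schur complement of $H$ in a basis beginning with $v,zv,\dots,z^dv$.

Choose $k_0\in\Sigma_d$ with $k_0\succeq k$, and put $k_{i+1}=S(h+ck_i)$. All $k_i$ lie in $\Sigma_d$. Since $|v|^2k\preceq h+ck$, induction gives $k_i\succeq k$. Adding the inequalities $|v|^2k_{i+1}\preceq h+ck_i$, we find that the averages $k^{(J)}=(k_1+\dots+k_J)/J$ satisfy
$$qk^{(J)}\preceq h+ck_0/J.$$
They are bounded, as in (a). A limit point $k^*\in\Sigma_d$ satisfies $qk^*\preceq h$ and $k\preceq k^*$. Since $h$ is $d$-reduced, $k^*=0$. □

In the coordinates $(z,\bar w)$, a nonzero element of $\mathcal H_d$ defines a curve of bidegree $(d,d)$ in $\mathbf P^1\times\mathbf P^1$.

**LEMMA 2.** *Let $(p,q)$ be a covering pair whose curves meet transversally. Then $|r|^2=\alpha p+\beta q$ for some nonzero $r\in\mathbf C[z]$ of degree at most $N$, some $\alpha\in\mathcal H_{N-m}$ and some $\beta\in\mathcal H_{N-n}$.*

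*Proof.* The intersection $Z$ has $2N$ points and is invariant under $(z,w)\mapsto(w,z)$. It has no point with $z=w$, since $\max(p,q)>0$. Thus it consists of $N$ pairs $(a_j,b_j),(b_j,a_j)$. Let $r$ be a binary form of degree $N$ with roots $a_1,\dots,a_N\in\widehat{\mathbf C}$. Then $r(z)\overline{r(w)}$ vanishes on the reduced scheme $Z$. The Koszul sequence
$$0\to\mathcal O(\nu,\nu)\to\mathcal O(N-m,N-m)\oplus\mathcal O(N-n,N-n)\to\mathcal I_Z(N,N)\to0$$
and the vanishing of $H^1(\mathcal O(\nu,\nu))$ give $\alpha$ and $\beta$. Replace them by their Hermitian parts. □

The next lemma makes $\alpha$ a sum of squares. Its proof splits a reproducing kernel along an invariant subspace, as is done for Agler decompositions (cf. [2]). We need the following standard criterion [1]. If a positive semidefinite kernel $K$ has Hilbert space $\mathcal K$, then
$$\Big(1-\sum_j\chi_j(z)\overline{\chi_j(w)}\Big)K(z,w)$$
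is positive semidefinite if and only if $(\psi_j)\mapsto\sum_j\chi_j\psi_j$ is a contraction from $\bigoplus_j\mathcal K$ to $\mathcal K$.

**LEMMA 3 (Splitting).** *Let $(p,q)$ be a covering pair with $p(\infty)<0$. Suppose that $h=\alpha p+\beta q\in\Sigma_N$, where $\alpha\in\mathcal H_{N-m}$ and $\beta\in\mathcal H_{N-n}$. Then $\alpha+qk\succeq0$ for some $k\in\mathcal H_\nu$.*

*Proof.* The proper open subsets $U=\{p>0\}$ and $W=\{q>0\}$ cover $\widehat{\mathbf C}$. Hence $\Omega=U\cap W$ is a nonempty open subset of $\mathbf C$. Write $q=|v|^2-\sum|v_j|^2$ and $\chi=(v_j/v)_j$. Then $\deg v=n$, the map $\chi$ is holomorphic with $\|\chi\|<1$ on $W$, and
$$q(z,w)=v(z)\overline{v(w)}\,\big(1-\langle\chi(z),\chi(w)\rangle\big).$$
So $q$ has no zeros on $W\times W$, and the geometric series shows that $1/q$ is a positive semidefinite kernel. The same holds for $p$ on $U\times U$. Therefore
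$$K=\frac h{pq}=\frac\alpha q+\frac\beta p$$
is the kernel of a Hilbert space $\mathcal K$, continuously embedded in the space $\mathcal O(\Omega)$ of holomorphic functions on $\Omega$.

Let $\mathcal O_U\subset\mathcal O(\Omega)$ consist of the functions that extend holomorphically to $U$. Let $\mathcal O_W$ consist of those that extend holomorphically to $W\setminus\{\infty\}$ and are $O(|z|^\nu)$ at infinity. Both subspaces are closed by the maximum principle, because $U\setminus\Omega$ is compact in $U$ and $W\setminus\Omega$ is compact in $W$. (For $W$, first divide by $(z-a)^\nu$ with $a\notin W$.) For $w\in\Omega$ we have $(\alpha/q)(\cdot,w)\in\mathcal O_W$ and $(\beta/p)(\cdot,w)\in\mathcal O_U$.

Put $\mathcal M=\mathcal K\cap\mathcal O_W$. We claim that $\mathcal M^\perp\subset\mathcal O_U$. By the Hahn–Banach theorem, $\mathcal M$ is the common kernel of the functionals $\psi\mapsto\int\psi\,d\mu$, where $\mu$ runs over the compactly supported complex measures on $\Omega$ that annihilate $\mathcal O_W$. Such a functional is represented in $\mathcal K$ by
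$$z\longmapsto\overline{\int K(w,z)\,d\mu(w)}=\int\frac{\beta(z,w)}{p(z,w)}\,d\bar\mu(w),$$
which lies in $\mathcal O_U$. These functions span a dense subspace of $\mathcal M^\perp$, and the claim follows.

Let $K_1$ be the kernel of $\mathcal M$, so that $K-K_1$ is the kernel of $\mathcal M^\perp$. Define
$$k=K_1-\frac\alpha q=\frac\beta p-(K-K_1).$$
For each $w\in\Omega$, the function $k(\cdot,w)$ lies in $\mathcal O_W\cap\mathcal O_U$. It is therefore a polynomial of degree at most $\nu$. As $k(z,w)=\overline{k(w,z)}$, we get $k\in\mathcal H_\nu$.

Finally, $qK=h/p$ is positive semidefinite, so $\chi$ acts contractively on $\mathcal K$ in the sense of the criterion. Each $\chi_j$ preserves $\mathcal O_W$, so $\chi$ also acts contractively on $\mathcal M$. Hence $qK_1=\alpha+qk$ is positive semidefinite. □

## 4. Proof of the complex S-lemma

**THEOREM 2 (Complex S-lemma).** *Let $(f,g)\in\mathcal H_m\times\mathcal H_n$ be admissible. Then $f\ge0$ on $\{z\in\mathbf C:g(z)>0\}$ if and only if*
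$$h_1f=h_2g+|r|^2$$
*for some $0\ne h_1\in\Sigma_{m(n-1)}$, $h_2\in\Sigma_{n(m-1)}$ and $r\in\mathbf C[z]$ with $\deg r\le mn$.*

*Proof.* "⟸" Any identity (1) with $h_i\in\Sigma$ and $h_1\ne0$ gives $f\ge0$ on $\{g>0\}$ outside the finitely many zeros of $h_1$. Continuity covers those points.

"⟹" Put $p=f=|u|^2-\sum|u_j|^2$ and $q=-g=|v|^2-\sum|v_j|^2$. It suffices to find $h_1\in\Sigma_{N-m}$ and $h_2\in\Sigma_{N-n}$, not both zero, with
$$h_1p+h_2q=|r|^2. \tag{5}$$
Indeed, $q$ is negative on an open set, so (5) then forces $h_1\ne0$.

(i) *A covering pair with transversal curves.* After a Möbius substitution, $p(\infty)<0$ and $\deg u=m$. Take $r,\alpha,\beta$ from Lemma 2. Replacing $(\alpha,\beta)$ by $(\alpha+qk,\beta-pk)$ with $k\in\mathcal H_\nu$ preserves the identity. Lemmas 3 and 1(a) therefore give (5) with a $\nu$-reduced $h_1\in\Sigma_{N-m}$ and with $h_2\in\mathcal H_{\nu+m}$.

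At each root of $u$ we have $p\le0$, and hence $q>0$. By Lemma 1(b), $|u|^2h_1$ is $(\nu+m)$-reduced. Moreover,
$$|u|^2h_1+qh_2=|r|^2+h_1\sum_j|u_j|^2\succeq0.$$
Lemma 1(c), applied to $-h_2$, gives $h_2\succeq0$. As $r\ne0$, the multipliers are not both zero.

(ii) *No common zeros.* Suppose that $p$ and $q$ both take negative values, that $u$ and the $u_j$ have no common zero in $\widehat{\mathbf C}$ as forms of degree $m$, and likewise for $v$ and the $v_j$. For $0<\eta\ll\varepsilon\ll1$,
$$p+\varepsilon|u|^2-\eta(1+|z|^2)^m,\qquad q+\varepsilon|v|^2-\eta(1+|z|^2)^n$$
form a covering pair. Its members have at least $m$ and $n$ negative squares respectively, so all nearby pairs are covering pairs too.

Transversality is a nonempty Zariski open condition on the complex coefficients, so it holds on a dense set of Hermitian pairs. Thus $(p,q)$ is a limit of pairs treated in (i). Normalize their certificates by $\operatorname{tr}h_1+\operatorname{tr}h_2=1$ and pass to a convergent subsequence. This gives (5).

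(iii) *The general case.* If $p\ge0$ everywhere, each $u_j$ is a constant multiple of $u$ by Liouville's theorem. Then $p=|r|^2$, and we take $h_1=1$, $h_2=0$.

Otherwise both $p$ and $q$ change sign. Removing common factors and using the actual degrees, write $p=|s_1|^2p'$ and $q=|s_2|^2q'$. Here $(p',q')$ is as in (ii), with degrees $m',n'\ge1$, and $\deg s_1\le m-m'$, $\deg s_2\le n-n'$. Multiply a certificate for $(p',q')$ by $|s_1s_2|^2$. We obtain (5) with every term of degree at most
$$m'n'+(m-m')+(n-n')\le mn.$$
The multipliers have degrees at most $N-m$ and $N-n$ by the same inequality. □

**COROLLARY 1.** *Let $f,g\in\mathbf R[x]$ be nonzero, of degrees at most $2m$ and $2n$. Suppose that $g$ is positive somewhere and that Statement 1 holds on $\mathbf R$. Then $(f,g)$ is the restriction to $\mathbf R$ of an admissible pair in $\mathcal H_m\times\mathcal H_n$ that satisfies Statement 1 on $\mathbf C$. In particular, Theorem 2 implies Theorem 1.*

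*Proof.* On $\mathbf R$ write $g=|s|^2ab$, where $s\in\mathbf C[z]$ and the real roots of odd multiplicity are assigned alternately to the real polynomials $a$ and $b$. Then
$$G=|s|^2\operatorname{Re}(a\bar b)=\tfrac14\big(|s(a+b)|^2-|s(a-b)|^2\big)\in\mathcal H_n$$
restricts to $g$. By interlacing, $a/b$ is constant or one of $\pm a/b$ preserves the upper half-plane. Thus $|\arg(a/b)|$ is bounded and harmonic in each half-plane, with boundary values $0$ where $g>0$ and $\pi$ where $g<0$.

It follows that, for nonreal $z$ with $s(z)\ne0$, the sign of $G(z)$ is that of $\omega(z,\{g>0\})-\frac12$, where $\omega$ is harmonic measure in the half-plane containing $z$. Construct $F$ from $f$ in the same way. Since $\{g>0\}\subset\{f>0\}$ up to a finite set, $G>0$ implies $F\ge0$. Now apply Theorem 2 to $(F,G)$ and restrict to $\mathbf R$. □

## 5. Optimality of the degrees of $h_1$, $h_2$ and $h_3$

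Every common zero of $f$ and $g$ is a zero of $h_3$, so by (4) we want $N$ of them. We first construct complex plane curves of degrees $m$ and $n$ that meet at a single point and have enough deformations. We then turn that contact of order $N$ into $N$ tangencies near the unit circle.

Let $\Pi_d$ be the space of complex polynomials in $(t,y)$ of total degree at most $d$. Suppose that $P\in\Pi_m$ and $Q\in\Pi_n$ vanish at the origin and that $P_y,Q_y\ne0$ there. Let $y=\eta(t)$ be the branch of $P=0$ through the origin, and put
$$\Phi(t)=Q(t,\eta(t)),\qquad L(\alpha,\beta)=\Big(\beta-\frac{Q_y}{P_y}\,\alpha\Big)(t,\eta(t)).$$
The series $\Phi$ is also defined for all nearby pairs, and $L(\alpha,\beta)$ is its derivative when $(P,Q)$ moves in the direction $(\alpha,\beta)$.

**Definition 3.** Such a pair is *free of type $(m,n)$* if $\Phi$ vanishes to order exactly $N$ at $t=0$, and $L$ maps $\Pi_{m-1}\times\Pi_{n-1}$ onto $\mathbf C[t]/(t^{N-1})$.

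**LEMMA 4.** *Let $(P,Q)$ be free of type $(m,n)$.*

(a) *The degrees of $P$ and $Q$ are exactly $m$ and $n$, and their projective curves meet only at the origin.*

(b) *$L$ maps $\Pi_{m-1}\times\Pi_{n-1}$ onto $\mathbf C[t]/(t^N)$.*

(c) *The pair remains free after a generic linear change of $(t,y)$.*

*Proof.* (a) The two irreducible components through the origin meet there with multiplicity $mn$. By Bézout's theorem they have degrees $m$ and $n$ and meet nowhere else.

(b) The series $L(P_t,Q_t)=\Phi'$ has order exactly $N-1$.

(c) Since $\Phi'\equiv0\pmod{t^{N-1}}$, along the branch we have $\nabla Q\equiv\lambda\nabla P\pmod{t^{N-1}}$, where $\lambda=Q_y/P_y$. Modulo $t^{N-1}$, the function $\lambda$ and the map $L=\beta-\lambda\alpha$ are thus independent of the linear coordinates. □

**LEMMA 5 (Maximal contact).** *Free pairs of type $(m,n)$ exist for all $m,n\ge1$.*

*Proof.* For $n=1$ take $(y+t^m,y)$, and for $m=1$ take $(y,y+t^n)$. Now let $m,n\ge2$, and let $(P^0,Q^0)$ be free of type $(m-1,n-1)$. We add the line $t=0$ to both curves, and then deform them so that all intersections move to its point at infinity.

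(i) *The family.* Put $\ell=(m-1)(n-1)$. After a generic linear change and a scaling, $P^0$ is monic of degree $m-1$ in $t$, and
$$a(y)=P^0(0,y),\qquad b(y)=Q^0(0,y)$$
have degrees $m-1$ and $n-1$. By Lemma 4(a), $\gcd(a,b)=y$, and $\operatorname{Res}_t(P^0,Q^0)$ is a nonzero multiple of $y^\ell$. Consider
$$P=t(P^0+\alpha)+A(y),\qquad Q=t(Q^0+\beta)+B(y),$$
where $\alpha\in\Pi_{m-2}$, $\beta\in\Pi_{n-2}$, $\deg A<m$, $\deg B<n$, and $\theta=(\alpha,\beta,A,B)$ is small. The leading forms of $P$ and $Q$ do not depend on $\theta$, and they share the factor $t$. Hence
$$R(y):=\operatorname{Res}_t(P,Q)=\sum_{i=0}^{N-1}R_i(\theta)y^i.$$

Fix a small circle $|y|=\varepsilon$. Near it, $P(\cdot,y)$ has a simple root $\tau(y,\theta)$ with $\tau(y,0)=0$. Separating this root in the product formula for the resultant gives
$$R(y)=E(y,\theta)\,Q(\tau,y),\qquad E(y,0)=\kappa\,y^\ell a(y), \tag{6}$$
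where $E$ is holomorphic and $\kappa\ne0$. To first order $\tau=-A/a$. So at $\theta=0$,
$$dR=\kappa\,y^\ell(aB-bA). \tag{7}$$

(ii) *Coordinates on the parameter space.* By the holomorphic Morse lemma with parameters, there are coordinates $(X,Y)$ near the origin, depending holomorphically on $\theta$ and equal to $(t,P^0)$ at $\theta=0$, in which
$$P=XY-s(\theta).$$
Here $s(0)=0$, and $ds=-A(0)$ at $\theta=0$. Expand $Q$ in $X,Y$ and replace $XY$ by $s$. On the curve $P=0$ this gives
$$Q=\sum_{j\ge0}e_j(\theta)X^j+\sum_{j\ge1}e'_j(\theta)Y^j, \tag{8}$$
with holomorphic coefficients. We claim that $e_{\ell+1}(0)\ne0$, and that the $N$ functions
$$s,\quad e_1,\dots,e_\ell,\quad R_{\ell+1},\dots,R_{N-1} \tag{9}$$
vanish at $\theta=0$ and have independent differentials there.

The polynomials $a/y$ and $b/y$ are coprime. Hence $aB-bA$ runs through all multiples of $y$ of degree at most $m+n-2=N-1-\ell$. It vanishes for $(A,B)=(a/y,b/y)$, where $A(0)\ne0$. By (7), the differentials $ds,dR_{\ell+1},\dots,dR_{N-1}$ are independent.

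On the subspace $A=B=0$, the functions $s$ and $R_i$ vanish identically. There $Y=0$ is the branch $y=\eta_\alpha(t)$ of $P^0+\alpha=0$. On this branch $X$ is $t$ times a unit, and
$$\sum_je_jX^j=t\,(Q^0+\beta)(t,\eta_\alpha(t)).$$
Freeness of $(P^0,Q^0)$ gives $e_1(0)=\dots=e_\ell(0)=0\ne e_{\ell+1}(0)$. By Lemma 4(b), the differentials $de_1,\dots,de_\ell$ are independent on this subspace. The claim follows.

(iii) *Comparison with the resultant.* On the loop $(\tau(y,\theta),y)$, $|y|=\varepsilon$, we have $X=s/Y$, and $Y$ winds once around $0$. By (8) and (6), for $1\le j\le\ell+1$,
$$e_js^j=\frac1{2\pi\mathrm i}\oint Q\,Y^{j-1}dY=\sum_{i=0}^{N-1}R_i\cdot\frac1{2\pi\mathrm i}\oint\frac{y^iY^{j-1}}E\,dY.$$
The coefficient of $R_i$ is holomorphic in $\theta$. At $\theta=0$ it is the residue of $\kappa^{-1}y^{i-\ell}a^{j-2}a'$ at $y=0$. This residue is zero if $i+j>\ell+1$, and nonzero if $i+j=\ell+1$. Consequently
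$$\big(e_{\ell+1}s^{\ell+1},e_\ell s^\ell,\dots,e_1s,R_{\ell+1},\dots,R_{N-1}\big)^T=M(\theta)\,(R_0,\dots,R_{N-1})^T, \tag{10}$$
where $M$ is holomorphic and $M(0)$ is lower triangular and invertible.

(iv) *Making the resultant constant.* Complete (9) to local coordinates and set the additional coordinates to zero. For small $s$ and for $\xi$ in a large ball of $\mathbf C^{N-1}$, define $\theta(s,\xi)$ by
$$e_{\ell+1-i}=s^i\xi_i\quad(1\le i\le\ell),\qquad R_i=s^{\ell+1}\xi_i\quad(\ell<i<N).$$
Then $\theta(0,\xi)=0$, and (10) becomes
$$s^{-\ell-1}(R_0,\dots,R_{N-1})^T=M(\theta)^{-1}\big(e_{\ell+1}(\theta),\xi_1,\dots,\xi_{N-1}\big)^T.$$
The right side is holomorphic at $s=0$. There its first entry is a nonzero constant, and its other entries form an invertible affine function of $\xi$. The implicit function theorem gives, for small $s\ne0$, a parameter $\theta^*$ at which
$$R_1=\dots=R_{N-1}=0\ne R_0,\qquad dR_1,\dots,dR_{N-1}\ \text{are independent}. \tag{11}$$

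(v) *Returning to the origin.* Put $\hat P(t,y)=t^mP(y/t,1/t)$ and $\hat Q(t,y)=t^nQ(y/t,1/t)$. Their restrictions to $t=0$ are the leading forms of $P$ and $Q$ evaluated at $(y,1)$. By Lemma 4(a) and the degrees of $a$ and $b$, the only common root of these restrictions is $y=0$, and it is simple for both. Therefore the series $\Phi$ of $(\hat P,\hat Q)$ is a unit times
$$\operatorname{Res}_y(\hat P,\hat Q)=\sum_iR_i\,t^{N-i}.$$
By (11) it has order $N$ at $\theta^*$.

A variation of $\theta$ moves $(\hat P,\hat Q)$ in a direction $(t\hat\alpha,t\hat\beta)$ with $(\hat\alpha,\hat\beta)\in\Pi_{m-1}\times\Pi_{n-1}$. The corresponding derivative of $\Phi$ is $tL(\hat\alpha,\hat\beta)$. By (11) these derivatives fill $t\mathbf C[t]/(t^N)$. Thus $(\hat P,\hat Q)$ is free at $\theta^*$. □

Freeness lets us impose the signs that admissibility requires.

**LEMMA 6.** *There is a free pair of type $(m,n)$ with*
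$$P(0,\rho-1)=a_0-\sum_{i=1}^ma_i\rho^i,\qquad Q(0,\rho-1)=b_n\rho^n-\sum_{i=0}^{n-1}b_i\rho^i, \tag{12}$$
*where all $a_i$ and $b_i$ are positive real numbers.*

*Proof.* Let $V$ be the complex space of pairs of polynomials in $y$, of degrees at most $m$ and $n$, that vanish at $0$. The free pairs form a nonempty constructible set, and restriction to $t=0$ maps it to $V$.

Variations in $t\Pi_{m-1}\times t\Pi_{n-1}$ fix the restriction and move the coefficients of $t,\dots,t^{N-1}$ in $\Phi$ independently. By the implicit function theorem, we can keep these coefficients zero under any small change of the restriction. The other conditions for freeness are open, so the image contains a Euclidean open subset of $V$.

By Chevalley's theorem, the image contains a nonempty Zariski open set. It therefore meets every nonempty open subset of the real points of $V$. The pairs in $V$ of the form (12) are such a subset. □

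**LEMMA 7 (Touching ovals).** *For all $m,n\ge1$ there is an admissible pair $(f,g)\in\mathcal H_m\times\mathcal H_n$, with invertible coefficient matrices, such that:*

(a) *the sets $\{g\ge0\}\subset\{f\ge0\}$ are compact, and each is bounded by a real-analytic Jordan curve, which is the zero set of the defining polynomial and on which its gradient does not vanish;*

(b) *the two curves have exactly $N$ common points $z_1,\dots,z_N$;*

(c) *for each $j$, the polynomials $f(\cdot,z_j)$ and $g(\cdot,z_j)$ have degrees exactly $m$ and $n$.*

*Proof.* Take $(P,Q)$ from Lemma 6. For small $\theta=(\lambda,\alpha,\beta)\in\mathbf R\times\Pi_{m-1}\times\Pi_{n-1}$, put $P_\theta=P+\lambda+t\alpha$ and $Q_\theta=Q+t\beta$. For small real $\delta$, define
$$p(z)=2\operatorname{Re}P_\theta(\delta z,|z|^2-1)-P_\theta(0,|z|^2-1)\in\mathcal H_m,$$
and define $q\in\mathcal H_n$ from $Q_\theta$ in the same way.

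At $(\delta,\theta)=0$ these are the polynomials (12) with $\rho=|z|^2$. Their matrices are diagonal and invertible, each with one positive entry. On $\widehat{\mathbf C}$ they vanish only on the unit circle, and do so simply. For small $(\delta,\theta)$, therefore, the pair $(f,g)=(p,-q)$ is admissible, and with $z=\sqrt\rho\,e^{\mathrm i\varphi}$ we have
$$\{f\ge0\}=\{\rho\le\rho_p(\varphi)\},\qquad\{g\ge0\}=\{\rho\le\rho_q(\varphi)\}$$
for real-analytic functions $\rho_p,\rho_q$ close to $1$. The degree condition in (c) holds at every point near the unit circle, because it holds there at $(\delta,\theta)=0$. It remains to make $\rho_p-\rho_q$ nonnegative with exactly $N$ zeros.

Let $\bar P_\theta$ be $P_\theta$ with conjugated coefficients. Near $\rho=1$, solve
$$P_\theta(\sigma\sqrt\rho,\rho-1)+\bar P_\theta(\sigma'\sqrt\rho,\rho-1)-P_\theta(0,\rho-1)=0$$
for $\rho$. Do the same for $Q_\theta$, and let $\Gamma(\sigma,\sigma';\theta)$ be the first solution minus the second. This function is holomorphic in $(\sigma,\sigma')$ and real-analytic in $\theta$. Its power series gives
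$$\rho_p-\rho_q=\Gamma(\delta e^{\mathrm i\varphi},\delta e^{-\mathrm i\varphi};\theta)=C_0(\delta,\theta)+2\operatorname{Re}\sum_{j\ge1}\delta^jC_j(\delta,\theta)e^{\mathrm ij\varphi}, \tag{13}$$
where the $C_j$ are real-analytic and $\sum_jC_j(0,\theta)\sigma^j=\Gamma(\sigma,0;\theta)$.

For $\sigma'=0$ the two equations reduce to $P_\theta=0$ and $Q_\theta=0$. Hence $\Gamma(\sigma,0;\theta)$ is a unit times the series $\Phi$ of $(P_\theta,Q_\theta)$, after the change of parameter $t=\sigma\sqrt\rho$ on the branch of $P_\theta$. Freeness gives
$$C_0(0,0)=\dots=C_{N-1}(0,0)=0,\qquad c:=C_N(0,0)\ne0.$$
It also shows that $\theta\mapsto(C_0,\dots,C_{N-1})(0,\theta)$ is a submersion to $\mathbf R\times\mathbf C^{N-1}$ at $0$. Indeed, $\lambda$ moves $C_0$, while $(\alpha,\beta)$ fixes $C_0$ and moves the other entries independently.

For $\xi$ in a large ball of $\mathbf R\times\mathbf C^{N-1}$ and for small $\delta$, we can thus solve
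$$C_j(\delta,\theta)=\delta^{N-j}\xi_j\qquad(0\le j<N)$$
by a real-analytic $\theta(\delta,\xi)$ with $\theta(0,\xi)=0$. By (13), $T=\delta^{-N}(\rho_p-\rho_q)$ extends real-analytically to $\delta=0$, where it equals
$$\xi_0+2\operatorname{Re}\Big(\sum_{j=1}^{N-1}\xi_je^{\mathrm ij\varphi}+ce^{\mathrm iN\varphi}\Big).$$

At $\delta=0$ and $\xi=(2|c|,0,\dots,0)$, the function $T$ is nonnegative and has exactly $N$ zeros, all nondegenerate minima. The $N$ minimum values depend smoothly on $(\delta,\xi)$. Their derivative in $\xi$ evaluates a real trigonometric polynomial of degree at most $N-1$ at $N$ distinct points, so it is surjective. By the implicit function theorem, for small $\delta>0$ we can keep all $N$ minimum values equal to zero. Then $T\ge0$, with exactly $N$ zeros. □

**THEOREM 3 (Optimality).** *For all $m,n\ge1$ there is an admissible pair $(f,g)\in\mathcal H_m\times\mathcal H_n$ with $f\ge0$ on $\{g\ge0\}$ such that every solution $h_1,h_2,h_3\in\Sigma$ of (1), other than the zero solution, satisfies*
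$$\deg h_1\ge m(n-1),\qquad\deg h_2\ge n(m-1),\qquad\deg h_3\ge mn. \tag{14}$$

*Proof.* Take the pair of Lemma 7. If $h_1=0$, then (1) on $\{g>0\}$ forces $h_2=h_3=0$. If $h_2=0$, then (1) on $\{f<0\}$ forces $h_1=h_3=0$. So $h_1,h_2\ne0$. On the oval $g=0$, the function $h_3=h_1f$ has finitely many zeros, and $z_1,\dots,z_N$ are among them. By (4),
$$h_3=h'\prod_{j=1}^N|z-z_j|^2,\qquad0\ne h'\in\Sigma. \tag{15}$$
This proves the third inequality.

Let $C\subset\mathbf P^1\times\mathbf P^1$ be the irreducible component of the curve of $g$ that contains the oval, and let $e$ be the sum of its two degrees. Count zeros with multiplicity on the normalization of $C\cap\mathbf C^2$. By Bézout's theorem, an element of $\mathcal H_d$ that is not identically zero on $C$ has at most $de$ zeros.

By Lemma 7(c) and Hermitian symmetry, the lines $z=z_j$ and $w=z_j$ meet $C$ only in $\mathbf C^2$. So each factor $(z-z_j)\overline{(w-z_j)}$ in (15) has exactly $e$ zeros. Since $h_1f=h_3\not\equiv0$ on $C$, we obtain
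$$(\deg h_1+m)\,e\ge Ne.$$
This is the first inequality. The second follows in the same way from $-h_2g=h_3$ on the curve of $f$. □

The lower bound does not depend on exact tangency, in the following sense.

**COROLLARY 2.** *For all $m,n\ge1$ and $D\ge mn$, there is an admissible pair in $\mathcal H_m\times\mathcal H_n$, with coefficients in $\mathbf Q(\mathrm i)$ and $f>0$ on $\{g\ge0\}$, such that every nonzero solution of (1) in $\Sigma_D$ satisfies (14).*

*Proof.* Normalize solutions by $\sum_i\operatorname{tr}h_i=1$. By compactness, the pairs that have a nonzero solution in $\Sigma_D$ violating (14) form a closed set. It does not contain the pair $(f,g)$ of Lemma 7. All pairs near $(f,g)$ are admissible, because its matrices are invertible. Take a sufficiently good rational approximation of $(f+\varepsilon,g)$ for small $\varepsilon>0$. □

## 6. Examples limiting further extensions

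Outside the hypotheses of Theorem 2, a certificate may fail to exist in any degree.

**Example 1** ***(One more square)***

Let $g=|z|^2-1$ and $f=(4|z|^2-1)g$. Then $f\ge0$ on $\{g\ge0\}$, and $f$ has two positive squares. In any solution of (1), $h_3$ vanishes on the unit circle, so $h_3=0$ by (4). Then $h_2=(4|z|^2-1)h_1$, and the signs near $0$ force $h_1=h_2=0$.

The pair $(-g,-f)$ also satisfies Statement 1, and has no certificate for the same reason. Its constraint has two negative squares. Thus neither bound on the number of squares in Definition 1 can be raised.

**Example 2** ***(Two constraints)***

Let
$$f=\operatorname{Re}z^3,\qquad g_1=-\operatorname{Re}z,\qquad g_2=-\operatorname{Re}z^2.$$
Each has one positive and one negative square, and $g_1,g_2>0$ at $z=-1+2\mathrm i$. For $z=x+\mathrm iy$, the constraints $g_1,g_2\ge0$ read $x\le0$ and $x^2\le y^2$. They imply $f=x(x^2-3y^2)\ge0$.

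Nevertheless, $\lambda_0f-\lambda_1g_1-\lambda_2g_2$ takes a negative value whenever $\lambda_0,\lambda_1,\lambda_2\in\Sigma$ are not all zero. By (4), each nonzero $\lambda_i$ has the form $|z|^{2d_i}(c_i+O(|z|))$ with $c_i>0$. The lowest-order part of the combination is therefore a power of $|z|$ times a nonzero linear combination of $\cos\varphi$, $\cos2\varphi$ and $\cos3\varphi$. This has mean zero, so it is negative in some direction.

## 7. A numerical illustration

For $m=n=2$, a pair with $mn$ tangencies can be written down directly. Let
$$f=|z^2+1|^2-2|z|^2,\qquad g=2|z|^2-|z^2-1|^2.$$
The pair is admissible, since $g(1)=2$. Statement 1 holds because $f-g=2(|z|^2-1)^2$. This difference is not in $\Sigma$, as it has infinitely many zeros.

The common zeros of $f$ and $g$ are the four roots of $z^4+1$. Any certificate therefore has $h_3$ divisible by $|z^4+1|^2$, and $h_3\ne0$ by the argument of Theorem 3. Take
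$$h_1=|z^2+1|^2+2|z|^2,\qquad h_2=|z^2-1|^2+2|z|^2.$$
The parallelogram law gives
$$h_1f-h_2g=|z^2+1|^4+|z^2-1|^4-8|z|^4=2|z^4+1|^2.$$
The degrees are $2=m(n-1)$, $2=n(m-1)$ and $4=mn$.

## 8. Conclusions

For admissible Hermitian pairs and Hermitian sums of squares, the worst-case degrees in the univariate S-lemma are exactly $m(n-1)$, $n(m-1)$ and $mn$. Hence the formula of He, Wong and Zhang extends to this complex class, and cannot be improved there for any $m$ and $n$.

Two questions remain. The pairs in Theorem 3 have coefficient matrices of full rank, and we do not know whether degree $mn$ is needed for all $m,n$ when $f$ and $g$ are each a difference of just two squares. Our lower bounds also use (4). They say nothing about multipliers that are merely nonnegative on $\mathbf C$, which is a problem in two real variables.

## References

[1] Agler, J., J.E. McCarthy. 2002. *Pick Interpolation and Hilbert Function Spaces*. American Mathematical Society, Providence.

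[2] Bickel, K. 2012. Fundamental Agler decompositions. *Integral Equations and Operator Theory* **74** 233–257.

[3] Catlin, D.W., J.P. D'Angelo. 1996. A stabilization theorem for Hermitian forms and applications to holomorphic mappings. *Mathematical Research Letters* **3** 149–166.

[4] D'Angelo, J.P. 2011. Hermitian analogues of Hilbert's 17-th problem. *Advances in Mathematics* **226** 4607–4637.

[5] D'Angelo, J.P., M. Putinar. 2012. Hermitian complexity of real polynomial ideals. *International Journal of Mathematics* **23**(6) 1250026.

[6] Dritschel, M.A., J. Rovnyak. 2010. The operator Fejér–Riesz theorem. *A Glimpse at Hilbert Space Operators*. Birkhäuser, Basel, 223–254.

[7] Drouot, A., M. Zworski. 2012. A quantitative version of the Catlin–D'Angelo–Quillen theorem. arXiv:1205.3248.

[8] Grinshpan, A., D.S. Kaliuzhnyi-Verbovetskyi, V. Vinnikov, H.J. Woerdeman. 2013. Stable and real-zero polynomials in two variables. arXiv:1306.6655.

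[9] He, S., M.H. Wong, S. Zhang. On the S-lemma for univariate polynomials. Manuscript.

[10] Iwasaki, T., S. Hara. 2005. Generalized KYP lemma: unified frequency domain inequalities with design applications. *IEEE Transactions on Automatic Control* **50**(1) 41–59.

[11] Jukic, P. 2017. Higher degree S-lemma and the stability of quadratic modules. arXiv:1701.07013.

[12] Orevkov, S., F. Pakovich. 2023. On intersection of lemniscates of rational functions. arXiv:2309.04983.

[13] Pólik, I., T. Terlaky. 2007. A survey of the S-lemma. *SIAM Review* **49**(3) 371–418.

[14] Prestel, A. 1987. On the size of zeros of quadratic forms over rational function fields. *Journal für die reine und angewandte Mathematik* **378** 101–112.

[15] Quillen, D.G. 1968. On the representation of hermitian forms as sums of squares. *Inventiones Mathematicae* **5** 237–242.
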